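# A Short Proof of Linear Convergence for the Incremental Aggregated Proximal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Bertsekas' theorem that the incremental aggregated proximal algorithm, with bounded delays and a small constant stepsize, converges linearly on a strongly convex sum of smooth functions. An induction based on the triangle inequality shows that the error caused by the delays never exceeds half the norm of the current gradient. The cost gap therefore contracts at every iteration, as it does for the exact proximal algorithm. The proof needs no recursion with delayed terms and no Lyapunov function other than the cost. It also gives an explicit stepsize range that is independent of the strong convexity coefficient and is best possible up to an absolute constant.

## 1. INCREMENTAL AGGREGATED METHODS AND LINEAR CONVERGENCE

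We are concerned with the problem

$$\text{minimize}\quad F(x)=\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in\mathbb R^n,$$

where each component $f_i:\mathbb R^n\to\mathbb R$ is convex and differentiable. (Norms are Euclidean, and $x'z$ is the inner product of $x$ and $z$.)

The *incremental aggregated proximal algorithm* (IAP) of Bertsekas [Ber15] takes a proximal step on one component $f_{i_k}$, while representing the others by gradients computed earlier. From a starting point $x_0$, and with a constant stepsize $\alpha>0$, it generates

$$x_{k+1}=\arg\min_{x\in\mathbb R^n}\Big\{f_{i_k}(x)+\sum_{i\ne i_k}\nabla f_i(x_{\ell_i})'(x-x_k)+\frac1{2\alpha}\|x-x_k\|^2\Big\},$$

or equivalently,

$$x_{k+1}=x_k-\alpha\Big(\nabla f_{i_k}(x_{k+1})+\sum_{i\ne i_k}\nabla f_i(x_{\ell_i})\Big).\tag{1.1}$$

The choice of $i_k$ is unrestricted. The indexes $\ell_i$ may vary with $k$ in any way, provided that for some fixed integer $b\ge0$,

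$$\max\{0,k-b\}\le\ell_i\le k.\tag{1.2}$$

If the gradient of $f_{i_k}$ is also taken at such an index, we obtain the *incremental aggregated gradient method* (IAG) of Blatt, Hero, and Gauchman [BHG07].

*Earlier Convergence Proofs*

Linear convergence of IAP is Prop. 1.1 of [Ber15]. Its proof adapts the analysis of IAG by Gürbüzbalaban, Ozdaglar, and Parrilo [GOP15]. It expands the squared distance $V_k$ to the minimum, invokes a coercivity inequality for smooth strongly convex functions, and estimates the gradient errors in two rounds. This leads to

$$V_{k+1}\le pV_k+q\max_{k-2b\le\ell\le k}V_\ell,$$

which is solved by a lemma of Feyzmahdavian, Aytekin, and Johansson [FAJ14].

A second line of proof, due to Aytekin, Feyzmahdavian, and Johansson [AFJ16], tracks the squared step lengths $W_k$ as well. It leads to

$$V_{k+1}\le pV_k-rW_k+q\sum_{\ell=k-b}^kW_\ell,$$

which is solved by a geometrically weighted summation over all iterations. Vanli, Gürbüzbalaban, and Ozdaglar [VGO16] used this technique to obtain an iteration bound that is linear in both the delay and the condition number, and Feyzmahdavian and Johansson [FeJ21] sharpened it. Zhang, Dai, Guo, and Peng [ZDG17] applied it to a class of methods that contains IAP. These four papers also allow constraints and nonsmooth terms.

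More recently, Zhu, Heath, and Mitra [ZHM26] gave a short analysis of IAG and two of its stochastic relatives. They construct a Lyapunov function by adding to the cost gap a weighted sum of the squared norms of past directions.

In all of these proofs, the estimate for a single iteration contains a loss due to the delays, which must be offset by progress made at other iterations.

*The Main Result*

We will show that this accounting across iterations is unnecessary. The following is Prop. 1.1 of [Ber15], with the same hypotheses, explicit constants, and the additional conclusion (1.4).

> **Proposition 1.1:** Let each $f_i$ be convex and differentiable, let $\nabla f_i$ be Lipschitz continuous with constant $L_i$, and put $L=\sum_{i=1}^mL_i$. Suppose that $F$ is strongly convex, i.e., for some $\sigma>0$,
>
> $$F(z)\ge F(x)+\nabla F(x)'(z-x)+\frac\sigma2\|z-x\|^2,\qquad\forall\ x,z\in\mathbb R^n,\tag{1.3}$$
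>
> and let $x^*$ be its minimizer and $F^*=F(x^*)$. If
>
> $$0<\alpha\le\bar\alpha=\frac1{8L(b+1)},$$
>
> then every sequence generated by Eqs. (1.1)-(1.2) satisfies
>
> $$F(x_k)-F^*\le\frac{F(x_{k-1})-F^*}{1+\alpha\sigma},\qquad\forall\ k\ge1.\tag{1.4}$$
>
> Consequently there is a $\gamma>0$ such that $\|x_k-x^*\|\le\gamma\rho^k$ for all $k$, where $\rho=(1+\alpha\sigma)^{-1/2}$.

The idea of the proof is that the delay error is controlled by the length of the recent path, and this length is in turn controlled by the current gradient. Thus IAP is a proximal algorithm for $F$ with a small *relative* error.

Several ingredients are known. Bounding the error by the path length is standard, and is done in [GOP15] and [Ber15]. Relative error criteria for proximal algorithms go back to Rockafellar [Roc76] and, with a fixed tolerance, to Solodov and Svaiter [SoS99]. The passage from cost descent to a linear rate is that of Polyak [Pol63].

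The closest precedent we know for our induction is the analysis of asynchronous stochastic coordinate descent by Liu, Wright, Ré, Bittorf, and Sridhar [LWR15]. They bound inductively the ratios of successive expected squared gradient norms, and deduce descent in expectation. Our contribution is step (b) below, which treats the whole delay window in one inequality, without such ratios, and allows a different delay for each component.

## 2. PROOF OF PROPOSITION 1.1

Let $\theta=4\alpha L(b+1)$, so that $0<\theta\le1/2$. There are three steps.

**(a)** *We bound the error by the length of the recent path.* For $k\ge1$, define $e_k$ by

$$x_{k-1}-x_k=\alpha\big(\nabla F(x_k)+e_k\big),\tag{2.1}$$

and let

$$J_k=\{j\ge1\mid k-b\le j\le k\},\qquad S_k=\sum_{j\in J_k}\|x_j-x_{j-1}\|.$$

By Eq. (1.1) at iteration $k-1$, we have $e_k=\sum_{i\ne i_{k-1}}\big(\nabla f_i(x_{\ell_i})-\nabla f_i(x_k)\big)$. The points $x_{\ell_i}$ in this sum, and the points $x_j$ with $j\in J_k$, are all within distance $S_k$ of $x_k$, by Eq. (1.2) and the triangle inequality. Lipschitz continuity therefore gives

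$$\|e_k\|\le LS_k,\qquad\quad\|\nabla F(x_j)\|\le\|\nabla F(x_k)\|+LS_k,\quad\forall\ j\in J_k.\tag{2.2}$$

**(b)** *We show by induction that*

$$\|e_k\|\le\theta\,\|\nabla F(x_k)\|,\qquad\forall\ k\ge1.\tag{2.3}$$

Fix $k\ge1$ and assume the inequality at the indexes $1,\ldots,k-1$ (nothing is assumed if $k=1$). Put $G=\|\nabla F(x_k)\|+LS_k$. By Eq. (2.2), we have $\|\nabla F(x_j)\|\le G$ for all $j\in J_k$. We also have $\|e_j\|\le G$ for all $j\in J_k$: for $j<k$ this follows from the induction hypothesis, and for $j=k$ from Eq. (2.2).

By Eq. (2.1), each of the at most $b+1$ steps in $S_k$ thus has length at most $2\alpha G$. Hence

$$LS_k\le2\alpha L(b+1)\,G=\frac\theta2\,G\le\frac\theta2\|\nabla F(x_k)\|+\frac12LS_k.$$

It follows that $\|e_k\|\le LS_k\le\theta\|\nabla F(x_k)\|$, which completes the induction.

**(c)** *We conclude as for the exact proximal algorithm.* Strong convexity gives

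$$\frac\sigma2\|x-x^*\|^2\le F(x)-F^*\le\frac1{2\sigma}\|\nabla F(x)\|^2,\qquad\forall\ x\in\mathbb R^n.\tag{2.4}$$

The left inequality is Eq. (1.3) with base point $x^*$, and the right one follows by minimizing both sides of Eq. (1.3) over $z$. Using in turn the convexity of $F$, Eqs. (2.1) and (2.3), and Eq. (2.4), we obtain

$$\begin{aligned}F(x_{k-1})-F(x_k)&\ge\nabla F(x_k)'(x_{k-1}-x_k)\\&\ge\alpha(1-\theta)\|\nabla F(x_k)\|^2\\&\ge2\alpha\sigma(1-\theta)\big(F(x_k)-F^*\big).\end{aligned}\tag{2.5}$$

Since $\theta\le1/2$, this proves Eq. (1.4). Iterating it and using the left side of Eq. (2.4), we have

$$\|x_k-x^*\|^2\le\frac2\sigma\big(F(x_0)-F^*\big)(1+\alpha\sigma)^{-k},\qquad\forall\ k\ge0.$$

**Q.E.D.**

*Sharpness of the Rate and of the Stepsize Range*

The derivation of Eq. (2.5) requires only $\theta<1$. Thus for every positive $\alpha<1/\big(4L(b+1)\big)$, each iteration multiplies the cost gap by at most

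$$\frac1{1+2\alpha\sigma\big(1-4\alpha L(b+1)\big)}=1-2\alpha\sigma+O(\alpha^2).$$

The first order term cannot be improved even without delays: for $m=1$ and $F(x)=\frac\sigma2\|x\|^2$, the exact factor is $(1+\alpha\sigma)^{-2}$.

The order of $\bar\alpha$ cannot be improved either. Let $n=1$, $m=2$, $f_1=0$, $f_2(x)=Lx^2/2$, and $i_k\equiv1$, and let $\ell_2$ be the largest multiple of $b+1$ not exceeding $k$. Each successive block of $b+1$ iterations multiplies the iterate by $1-\alpha L(b+1)$. Convergence therefore fails when $x_0\ne0$ and $\alpha\ge2/\big(L(b+1)\big)$.

*Arbitrary Initialization*

In practice the stored gradients may be initialized with arbitrary vectors, so that Eqs. (1.1)-(1.2) hold only for $k\ge N$, with $x_0,\ldots,x_N$ arbitrary. The cost need not be monotone in that case. However, the bound $\|x_k-x^*\|\le\gamma\rho^k$ remains valid with the same $\bar\alpha$ and $\rho$.

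To see this, define $e_k$ by Eq. (2.1) for all $k\ge1$, and append a scalar coordinate:

$$\hat F(x,t)=F(x)+\frac\sigma2t^2,\qquad\hat x_k=(x_k,t_k),\qquad t_k=t_0(1+\alpha\sigma)^{-k}.$$

The function $\hat F$ is strongly convex with coefficient $\sigma$, and its gradient is Lipschitz continuous with constant $L$, because $\sigma\le L$. Since $t_{k-1}-t_k=\alpha\sigma t_k$, Eq. (2.1) holds for $\hat F$ and $\{\hat x_k\}$ with error $(e_k,0)$. Equation (2.2) holds for them when $k>N$, since the new coordinate can only lengthen the path.

Now choose $t_0>0$ so large that $\|e_k\|\le\theta\sigma t_k$ for $k=1,\ldots,N$. Since $\sigma t_k\le\|\nabla\hat F(\hat x_k)\|$, Eq. (2.3) holds for $\hat F$ at these indexes, and step (b) extends it to all $k$. Step (c) then gives

$$\|x_k-x^*\|\le\|\hat x_k-(x^*,0)\|\le\gamma\rho^k$$

for a suitable $\gamma>0$.

## 3. CONCLUDING REMARKS

We have derived the linear convergence of IAP from the single inequality (2.3), according to which the delay error is a fraction of the current gradient. The proof uses only that the gradients producing $x_k$ are evaluated at points among $x_{k-b-1},\ldots,x_k$. It therefore applies also to IAG, and to variants that treat several components proximally. Convexity of the individual $f_i$ serves only to make the proximal step well defined. The diagonally scaled method mentioned in [Ber15], with stepsize matrix $\alpha D$, reduces to Eq. (1.1) under the change of variables $x=D^{1/2}y$.

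With $\alpha=\bar\alpha$, the cost gap falls to $\epsilon$ times its initial value within $O\big((b+1)(L/\sigma)\log(1/\epsilon)\big)$ iterations. This order is already known for aggregated gradient methods [VGO16], [FeJ21], [ZHM26], although we have not seen the contraction (1.4) at every iteration stated for IAP or IAG. Like the theorem of [Ber15], our result concerns unconstrained differentiable problems. For constraints and nonsmooth terms we refer to [ZDG17].

## 4. REFERENCES

[AFJ16] Aytekin, A., Feyzmahdavian, H. R., and Johansson, M., 2016. "Analysis and Implementation of an Asynchronous Optimization Algorithm for the Parameter Server," arXiv:1610.05507.

[BHG07] Blatt, D., Hero, A. O., and Gauchman, H., 2007. "A Convergent Incremental Gradient Method with a Constant Step Size," SIAM J. on Optimization, Vol. 18, pp. 29-51.

[Ber15] Bertsekas, D. P., 2015. "Incremental Aggregated Proximal and Augmented Lagrangian Algorithms," Report LIDS-3176, MIT; arXiv:1509.09257.

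[FAJ14] Feyzmahdavian, H. R., Aytekin, A., and Johansson, M., 2014. "A Delayed Proximal Gradient Method with Linear Convergence Rate," Proc. IEEE International Workshop on Machine Learning for Signal Processing, pp. 1-6.

[FeJ21] Feyzmahdavian, H. R., and Johansson, M., 2021. "Asynchronous Iterations in Optimization: New Sequence Results and Sharper Algorithmic Guarantees," arXiv:2109.04522.

[GOP15] Gürbüzbalaban, M., Ozdaglar, A., and Parrilo, P., 2015. "On the Convergence Rate of Incremental Aggregated Gradient Algorithms," arXiv:1506.02081.

[LWR15] Liu, J., Wright, S. J., Ré, C., Bittorf, V., and Sridhar, S., 2015. "An Asynchronous Parallel Stochastic Coordinate Descent Algorithm," J. of Machine Learning Research, Vol. 16, pp. 285-322.

[Pol63] Polyak, B. T., 1963. "Gradient Methods for the Minimisation of Functionals," USSR Computational Mathematics and Mathematical Physics, Vol. 3, pp. 864-878.

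[Roc76] Rockafellar, R. T., 1976. "Monotone Operators and the Proximal Point Algorithm," SIAM J. on Control and Optimization, Vol. 14, pp. 877-898.

[SoS99] Solodov, M. V., and Svaiter, B. F., 1999. "A Hybrid Projection-Proximal Point Algorithm," J. of Convex Analysis, Vol. 6, pp. 59-70.

[VGO16] Vanli, N. D., Gürbüzbalaban, M., and Ozdaglar, A., 2016. "A Stronger Convergence Result on the Proximal Incremental Aggregated Gradient Method," arXiv:1611.08022.

[ZDG17] Zhang, H., Dai, Y.-H., Guo, L., and Peng, W., 2017. "Proximal-Like Incremental Aggregated Gradient Method with Linear Convergence under Bregman Distance Growth Conditions," arXiv:1711.01136.

[ZHM26] Zhu, F., Heath, R. W., Jr., and Mitra, A., 2026. "A Short and Unified Convergence Analysis of the SAG, SAGA, and IAG Algorithms," arXiv:2602.05304.
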